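# Capillary Navigation Functions: A Cut Condition for Navigation among Unpredictably Moving Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper combines navigation functions with capillary surfaces to steer a speed-limited robot among obstacles that move, deform and switch, without predicting their motion. Each instantaneous scene is assigned a Cheeger-type number $\Lambda$, which weighs the flow its passages can carry against the volume its walls displace. The feedback is the saturated gradient of a capillary surface over the present scene. We assume that this scene is known, is bounded with smooth boundary, has walls slower than the robot, and evolves independently of the robot. Then, in any dimension $n\ge2$ and for any topology, the robot can be hit only by an obstacle that appears instantaneously on top of it. For a chosen tolerance $\varepsilon>0$, the starts from which it is still travelling at time $t$ have volume at most $\exp(-\int_0^t(\Lambda-\varepsilon))$ times that of the free space. The guarantee is sharp in the worst case: memory and randomization cannot improve the exponent $\Lambda$, and knowledge of the entire future cannot lower the required speed. As an application, any speed advantage suffices among any number of suitably separated smooth rigid obstacles.

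## I. Introduction

A navigation function [1] encodes a motion plan in one potential, whose gradient leads the robot to its destination from almost every start. Loizou and Rimon [2] removed the need to tune such functions in planar workspaces equipped with a navigation transformation, so the function can be rebuilt whenever the map changes. Their obstacles are static, and they name moving obstacles as future work. The difficulty is that correctness at every instant does not imply arrival. A robot that heads for the open one of two alternating doors may shuttle forever, and we will see that two circling point obstacles trap the kinematic controller of [2].

Several methods treat moving obstacles, see e.g. [3] for harmonic potentials, [4] for sphere worlds and [5] for suitably spaced planar obstacles. Hamilton–Jacobi methods [6] allow general geometry but use a model of the future. The closest work is that of Narayanan, Moyalan and Vaidya [7], who obtain almost global convergence among moving disks from a density function, with gains selected from bounds on the motion. We know of no earlier arrival guarantee for a speed-limited feedback that uses only the present scene and allows general shapes and changes of topology.

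The current work uses three known ideas:

- Convergence can be certified by volume expansion. This is due to Rantzer [8], and was applied to navigation functions in [9] and to switched systems in [10].
- Vector fields of bounded length are dual to cuts [11], [12].
- The existence of capillary surfaces is governed by cut conditions, as shown by Concus and Finn and by Giusti [13], [14]. Theorem 1 below is a variant of their criteria.

Under the assumptions stated in the abstract, the contributions are:

- A gradient feedback that comes arbitrarily close to the best expansion rate of any vector field with the same speed limit and boundary constraints (Theorem 1)
- Safety and arrival bounds for moving and switching scenes, with no prediction and no dwell time (Theorem 2)
- Worst-case optimality, with constant one, of both the arrival rate and the required speed (Theorems 3 and 4)
- Navigation with any speed advantage among rigid obstacles whose doubled enclosing balls stay disjoint and inside the workspace (Corollary 2)

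Section II fixes the model. Sections III and IV construct and analyze the navigation function, Section V designs the controllers and proves optimality, Section VI gives case studies, and Section VII concludes.

## II. Preliminaries

This section describes the workspaces, the robots, the available information and the problem.

**Basic terminology:** The volume of a set $A\subset\mathbb R^n$, $n\ge2$, is $|A|$. The outward unit normal of an open set $\Omega$ is $\mathbf n$. A *test function* is a nonnegative Lipschitz function on $\overline\Omega$. We write
$$T\varphi=\frac{\nabla\varphi}{\sqrt{1+|\nabla\varphi|^2}} .$$

**Robot models:** The kinematic robot is $\dot x=u$, with speed limit $|u|\le V$. The dynamic robot is $m\ddot x=F$.

**Robot workspaces:** The destination is a region, for example a small ball. The free space consists of the points outside both the obstacles and this region.

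**Definition 1.** A *scene* $S=(\Omega,\Gamma,w)$ consists of a nonempty bounded open set $\Omega\subset\mathbb R^n$ with smooth boundary, a closed set $\Gamma\subset\partial\Omega$, and a smooth function $w:\partial\Omega\to(-V,V)$.

We call $\Omega$ the *free space*, $\Gamma$ the *gate*, and $\partial\Omega\setminus\Gamma$ the *wall*. The destination is entered through the gate. On the wall, $w$ bounds the speed at which the wall advances into $\Omega$. It may be the measured speed, which is negative where the wall recedes, or any upper estimate. On the gate, $-w$ is a chosen entry speed. The set $\Omega$ need not be connected.

**Definition 2.** A *motion* is a family of scenes $S_t$, $t\ge0$, with *event times* $0=t_0<t_1<\cdots$ that have no finite accumulation point. On each closed interval between events, and after the last event if there is one, we require the following.

1. The sets $\Omega_t$ and $\Gamma_t$ are transported by a smooth family of diffeomorphisms, and $w_t$ varies smoothly.
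2. The wall advances into $\Omega_t$ with normal speed at most $w_t$.

At an event $t_j$, $j\ge1$, the limiting scene $S_{t_j^-}$ is replaced by an arbitrary scene $S_{t_j}$.

Events model doors, map updates and changes of topology. A run ends when the robot touches $\partial\Omega_t$, or when it is *covered* at an event, meaning that it lies in $\Omega_{t_j^-}\setminus\Omega_{t_j}$. The robot *arrives* if its run ends by touching the gate.

**Sensor model:** At time $t$ the robot knows its position and $S_t$, and nothing about later scenes. Obstacles discovered along the way are treated in Corollary 1.

**Navigation function:** The following notion is adapted to moving walls.

**Definition 3.** A function $\varphi\in C^\infty(\overline\Omega)$ is a *navigation function of rate $\lambda$* for $S$ if the field $u=-V\,T\varphi$ satisfies

1. $u\cdot\mathbf n=-w$ on $\partial\Omega$,
2. $\operatorname{div}u>\lambda$ on $\overline\Omega$.

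Property 1 replaces the classical requirement that $\varphi$ be uniformly maximal on the boundary. Property 2 replaces the conditions on critical points. If $\lambda\ge0$, it gives $\Delta\varphi<0$ at every critical point, so there are no interior local minima. The speed limit holds automatically.

**Problem statement:** Assign a navigation function to each scene, so that safety and arrival during a motion can be certified from the individual scenes, whatever their order.

## III. Construction of Navigation Function based on Capillary Surfaces

Define the *margin* of a scene by
$$\Lambda(S)=\inf_f\ \frac{V\int_\Omega|\nabla f|-\int_{\partial\Omega}wf}{\int_\Omega f},\tag{1}$$
where $f$ ranges over nonzero test functions.

To interpret (1), let $f$ approximate the indicator of a region $A$. The first term of the numerator becomes $V$ times the area of the cut $\partial A\cap\Omega$. The second is the rate at which walls displace volume from $A$, less the outflow through the gate. A positive margin says that every region can be evacuated faster than it is squeezed, with a surplus proportional to its volume.

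Extend $\mathbf n$ to a smooth field of length at most one. The divergence theorem gives a constant $C_0\geq0$ such that all test functions satisfy
$$\int_{\partial\Omega}f\le\int_\Omega|\nabla f|+C_0\int_\Omega f.\tag{2}$$
In particular, $\Lambda(S)$ is finite. It may be negative.

For $\lambda\in\mathbb R$, the candidate navigation function is the solution of
$$\operatorname{div}T\varphi=-\frac\lambda V-e^{-\varphi}\ \text{ in }\Omega,\qquad T\varphi\cdot\mathbf n=\frac wV\ \text{ on }\partial\Omega.\tag{3}$$
Its graph is a capillary surface, and the cosine of the contact angle is the speed ratio $w/V$. Problem (3) is the Euler–Lagrange equation of the strictly convex functional
$$\int_\Omega\Big(\sqrt{1+|\nabla\varphi|^2}-\frac\lambda V\varphi+e^{-\varphi}\Big)-\int_{\partial\Omega}\frac wV\varphi .$$
Any smooth solution is a navigation function of rate $\lambda$, since $\operatorname{div}u=\lambda+Ve^{-\varphi}$.

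## IV. Navigation Function Analysis

This section shows that (3) is solvable exactly when $\lambda<\Lambda(S)$. We use the following classical result.

**Theorem A** (Gerhardt [15]). *Let $\Omega\subset\mathbb R^n$ be a bounded smooth domain. Let $H:\mathbb R\to\mathbb R$ be smooth with $\inf H'>0$, and let $\beta$ be smooth on $\partial\Omega$ with $\max|\beta|<1$. Then the problem $\operatorname{div}T\varphi=H(\varphi)$, $T\varphi\cdot\mathbf n=\beta$ has a solution in $C^{2,\alpha}(\overline\Omega)$ for some $\alpha>0$.*

By Schauder theory [16, Ch. 6] the solution is smooth up to the boundary. For disconnected $\Omega$ we apply the theorem to each component.

We begin with the fact that no field can beat the margin.

**Lemma 1.** *If a field $X\in C^1(\overline\Omega)$ satisfies $|X|\le V$ and $X\cdot\mathbf n\le-w$, then $\min\operatorname{div}X\le\Lambda(S)$.*

*Proof.* For every test function,
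$$\int_\Omega f\operatorname{div}X=\int_{\partial\Omega}f\,X\cdot\mathbf n-\int_\Omega X\cdot\nabla f\le-\int_{\partial\Omega}wf+V\int_\Omega|\nabla f|.\qquad\blacksquare$$

Next is a height estimate, obtained by Stampacchia's truncation method.

**Lemma 2.** *Let $\varphi\in C^2(\overline\Omega)$ and $\beta=T\varphi\cdot\mathbf n$. Suppose that $\delta>0$, that $\operatorname{div}T\varphi\ge c$ wherever $\varphi\ge s_0$, and that all test functions satisfy*
$$\int_{\partial\Omega}\beta f\le(1-\delta)\int_\Omega|\nabla f|+(c-\delta)\int_\Omega f .$$
*Then $\varphi\le s_0+C_1$, where $C_1$ depends only on $\Omega$ and $\delta$.*

*Proof.* For $s\ge s_0$ put $f=(\varphi-s)_+$, $A_s=\{\varphi>s\}$ and $I(s)=\int_\Omega f$. Since $p^2/\sqrt{1+p^2}\ge p-1$ for $p\ge0$,
$$\int_\Omega|\nabla f|-|A_s|\le\int_\Omega T\varphi\cdot\nabla f=\int_{\partial\Omega}\beta f-\int_\Omega f\operatorname{div}T\varphi\le(1-\delta)\int_\Omega|\nabla f|-\delta\int_\Omega f.$$
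Hence $\delta\|f\|_{W^{1,1}}\le|A_s|$. The Hölder and Sobolev inequalities give
$$I(s)\le|A_s|^{1/n}\|f\|_{L^{n/(n-1)}}\le K|A_s|^{1+1/n},\qquad K=K(\Omega,\delta).$$
The function $I$ is Lipschitz, with $I'(s)=-|A_s|$ almost everywhere. Thus, while $I>0$,
$$\big(I^{1/(n+1)}\big)'\le-\frac{K^{-n/(n+1)}}{n+1}.$$
Also $I(s_0)^{1/(n+1)}\le K^{1/(n+1)}|\Omega|^{1/n}$. So $I$ vanishes at $s_0+(n+1)K|\Omega|^{1/n}$. ∎

**Theorem 1.** *For a scene $S$ and $\lambda\in\mathbb R$, the following are equivalent.*

*(a) $\lambda<\Lambda(S)$.*

*(b) Some field $X\in C^1(\overline\Omega)$ satisfies $|X|\le V$, $X\cdot\mathbf n\le-w$, and $\operatorname{div}X>\lambda$ on $\overline\Omega$.*

*(c) Problem (3) has a solution in $C^\infty(\overline\Omega)$.*

*The solution is unique and is a navigation function of rate $\lambda$.*

*Proof.* Taking $X=-VT\varphi$ shows that (c) implies (b). Lemma 1 shows that (b) implies (a).

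Assume (a), and put $\mu=\lambda/V$, $\beta=w/V$ and $b=\max|\beta|<1$. By (2) and (1),
$$\int_{\partial\Omega}|\beta|f\le b\int_\Omega|\nabla f|+C_0\int_\Omega f,\qquad \int_{\partial\Omega}\beta f\le\int_\Omega|\nabla f|-\frac\Lambda V\int_\Omega f.\tag{4}$$
Take a convex combination of these inequalities, with a small positive weight on the first. Since $\Lambda/V>\mu$, we obtain $\delta\in(0,1-b]$ with
$$\int_{\partial\Omega}\beta f\le(1-\delta)\int_\Omega|\nabla f|-(\mu+2\delta)\int_\Omega f.\tag{5}$$

Choose $s_0>0$ with $e^{-s_0}\le\delta$ and $\mu+e^{s_0}\ge C_0+\delta$. Let $C_1$ be the constant of Lemma 2. Choose a smooth $H$ whose derivative lies between two positive constants and which satisfies
$$H(s)=-\mu-e^{-s}\qquad\text{for }|s|\le s_0+C_1 .$$
Let $\varphi$ be the solution given by Theorem A.

Where $\varphi\ge s_0$ we have $\operatorname{div}T\varphi\ge H(s_0)\ge-\mu-\delta$. By (5), Lemma 2 applies with $c=-\mu-\delta$ and gives $\varphi\le s_0+C_1$.

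Where $-\varphi\ge s_0$ we have $\operatorname{div}T(-\varphi)\ge-H(-s_0)\ge C_0+\delta$. By the first inequality in (4), Lemma 2 applies to $-\varphi$ with $c=C_0+\delta$ and gives $-\varphi\le s_0+C_1$. Hence $\varphi$ solves (3).

Finally, two solutions satisfy
$$\int_\Omega(T\varphi_1-T\varphi_2)\cdot\nabla(\varphi_1-\varphi_2)=\int_\Omega(\varphi_1-\varphi_2)(e^{-\varphi_1}-e^{-\varphi_2}).$$
The left side is nonnegative by convexity of $\sqrt{1+|p|^2}$. The right side is negative unless $\varphi_1=\varphi_2$. ∎

We now check that the construction varies regularly with the scene.

**Lemma 3.** *On each closed interval between events, $\Lambda(S_t)$ is continuous. For $\lambda<\Lambda(S_t)$, the solution $\varphi(x;t,\lambda)$ of (3) is jointly smooth up to the boundary.*

*Proof.* Pull (3) back to a fixed domain. For each $\ell\ge0$ it becomes the zero set of a smooth map
$$C^{\ell+2,\alpha}(\overline\Omega)\to C^{\ell,\alpha}(\overline\Omega)\times C^{\ell+1,\alpha}(\partial\Omega)$$
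that depends smoothly on $(t,\lambda)$. In the original coordinates, its derivative at a solution is
$$\psi\mapsto\big(\operatorname{div}(A\nabla\psi)-e^{-\varphi}\psi,\ A\nabla\psi\cdot\mathbf n\big),$$
where $A$ is the positive definite Hessian of $\sqrt{1+|p|^2}$ at $p=\nabla\varphi$. The associated quadratic form is coercive on $W^{1,2}$, so linear elliptic theory makes this derivative an isomorphism. The implicit function theorem and uniqueness give smoothness.

The same argument shows that the set of solvable parameters is open. By Theorem 1 this set is $\{\lambda<\Lambda(S_t)\}$, so $\Lambda(S_t)$ is lower semicontinuous. It is also upper semicontinuous, because after transporting the test functions, (1) is an infimum of continuous functions of $t$. ∎

We close with a way to verify that the margin is positive. Let $\Omega$ be connected, and let $g\ge0$ be continuous and not identically zero on $\partial\Omega$. Then some $c>0$ satisfies
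$$\int_\Omega|\nabla f|+\int_{\partial\Omega}gf\ge c\int_\Omega f\tag{6}$$
for all test functions. Indeed, if $\bar f$ is the mean of $f$, the trace and Poincaré inequalities give $\bar f\int_{\partial\Omega} g\le\int_{\partial\Omega} gf+C\int_\Omega|\nabla f|$. When $\Gamma$ is a component of $\partial\Omega$ and $g$ is its indicator, we denote the best constant in (6) by $h(\Omega)$.

**Lemma 4.** *Let $\Omega$ be connected, let $\Gamma$ be a component of $\partial\Omega$, and let $w=-(V-v)$ on $\Gamma$, where $0<v<V$. Suppose a piecewise smooth field $Y$ is divergence free as a distribution, with $|Y|\le v$, $Y\cdot\mathbf n=-w$ on the wall, and $Y\cdot\mathbf n=0$ on $\Gamma$. Then $\Lambda(S)\ge(V-v)h(\Omega)>0$.*

*Proof.* The numerator of (1) equals
$$V\int_\Omega|\nabla f|+\int_\Omega Y\cdot\nabla f+(V-v)\int_\Gamma f\ \ge\ (V-v)\Big(\int_\Omega|\nabla f|+\int_\Gamma f\Big).\qquad\blacksquare$$

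## V. Navigation Function Controller Design

### A. Setup

**Assumption 1.** The motion does not depend on the robot's initial position or trajectory.

Some assumption of this kind is necessary. In a room with two doors, an opponent who watches the robot can always shut the door it approaches and open the other.

Choose $\lambda(t)<\Lambda(S_t)$, continuous on each closed interval between events, and put
$$L(t)=\int_0^t\lambda(s)\,ds .$$
By Lemma 3 we may take $\lambda(t)=\Lambda(S_t)-\varepsilon$ for any $\varepsilon>0$. If the margin is always positive, we may also take $\lambda(t)=\Lambda(S_t)/2$. With either choice, the control below depends only on the present position and the present scene.

### B. Kinematic Controller Design

The control law is
$$u(x,t)=-V\,T\varphi\big(x;t,\lambda(t)\big).\tag{7}$$
Let $N_t\subset\Omega_0$ be the set of starts whose run has not ended by time $t$. The following is the main result.

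**Theorem 2.** *For every motion satisfying Assumption 1, the kinematic robot under (7) has speed less than $V$, and the following hold.*

1. *Every run that ends does so by arrival or by being covered at an event.*
2. *For all $t\ge0$, $\ |N_t|\le|\Omega_t|\,e^{-L(t)}$.*
3. *The starts covered at $t_j$ have volume at most $|\Omega_{t_j^-}\setminus\Omega_{t_j}|\,e^{-L(t_j)}$.*

*In particular, suppose that no event removes free space, that $\sup_t|\Omega_t|<\infty$, and that $\limsup_{t\to\infty}L(t)=\infty$. Then no start leads to a collision, and almost every start arrives in finite time.*

*Proof.* By Lemma 3, $u$ and its spatial derivative are continuous up to the boundary on each closed interval between events. Trajectories therefore exist and are unique until the run ends.

*Property 1.* Suppose a trajectory first meets the boundary at a wall point $x^*$, at a time $t^*\in(t_j,t_{j+1}]$. At the right endpoint we use the limiting scene. Let $d(x,t)$ be the signed distance to $\partial\Omega_t$, positive inside. It is smooth near $(x^*,t^*)$. Put
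$$Q=\partial_td+u\cdot\nabla d .$$
On the wall, $u\cdot\nabla d=w_t$, while $-\partial_td$ is the advancing speed. Hence $Q\ge0$ there.

The gate is closed and moves continuously. So for $(x,t)$ near $(x^*,t^*)$, the boundary point nearest to $x$ is a wall point. Since $Q$ is uniformly Lipschitz in $x$, we get $Q\ge-Cd$ at nearby points of the free space. Along the trajectory this reads $\dot d\ge-Cd$, so $d$ cannot reach zero at $t^*$. This is a contradiction.

*Property 2.* The set $N_t$ is open. By Assumption 1, all starts follow the same time-dependent field, and positions do not jump at events. The map $\Xi_t:N_t\to\Omega_t$ from start to present position is therefore $C^1$, and it is injective by backward uniqueness. Liouville's formula gives
$$\det D\Xi_t(x)=\exp\int_0^t\operatorname{div}u(\Xi_s(x),s)\,ds\ \ge\ e^{L(t)} .$$
Hence $e^{L(t)}|N_t|\le|\Xi_t(N_t)|\le|\Omega_t|$.

*Property 3.* The flow up to time $t_j$ maps the starts covered at $t_j$ into $\Omega_{t_j^-}\setminus\Omega_{t_j}$. The same Jacobian bound applies.

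For the last assertion, no start is covered, and the starts that travel forever lie in every $N_t$. ∎

The margin may be negative at times, and the destination may be temporarily unreachable. Only the integral $L$ matters. If $\lambda>0$ is constant, $|\Omega_t|\le C$, and the start is uniformly distributed on a set $B\subset\Omega_0$, integrating Property 2 bounds the expected duration of the run by $(1+\ln(C/|B|))/\lambda$.

When obstacles are discovered by a sensor, as in [2], the map depends on the trajectory. This costs only a polynomial factor.

**Corollary 1.** *Let $M$ obstacles move independently of the robot. Suppose that each subset of them defines a motion without events, with margin above a constant $\lambda>0$ and free volume at most $C$. Suppose that obstacles are registered at multiples of a sampling period $\Delta$, before the robot touches them, and are tracked from then on. Apply (7) to the registered scene. Then no collision occurs, and the starts still travelling at time $t$ have outer measure at most*
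$$C\,(t/\Delta+2)^Me^{-\lambda t}.$$

*Proof.* Registration never covers the robot, so safety follows from Property 1. Up to time $t$ there are at most $(t/\Delta+2)^M$ lists of registration times. Each list defines one fixed motion. A start that produces this list and is still travelling belongs to the set $N_t$ of that motion. Now sum Property 2 over the lists. ∎

### C. Optimality of the Kinematic Controller

Suppose the free space is fixed, the margin is a constant $\Lambda$, and the start is uniformly random. Theorem 2 bounds the probability of no arrival by $e^{-(\Lambda-\varepsilon)t}$. No controller can guarantee an exponent larger than $\Lambda$.

**Theorem 3.** *For every $n\ge2$ and $\eta>0$ there are $\tau>0$ and a random motion, independent of the robot, with fixed free space and constant margin $\Lambda>0$, having the following property. Take any start and any controller of speed at most $V$ that does not see the future. It may use memory and randomization. Then for every integer $j\geq1$, the probability of no arrival before time $j\tau$ is at least $e^{-(1+\eta)\Lambda j\tau}$.*

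*Proof.* Use cylindrical coordinates $(r,\theta,z)$ with $z\in\mathbb R^{n-2}$, and take the ring corridor
$$\Omega=\{(r-1)^2+|z|^2<a^2\},\qquad 0<a\le\tau<1 .$$
Let $\theta_0,\theta_1,\dots$ be independent uniform angles. During $[i\tau,(i+1)\tau)$ the gate is the part of $\partial\Omega$ within angle $\tau^2$ of $\theta_i$. The rest of the boundary is a stationary wall.

*The margin.* By rotation it suffices to define $w$ when $\theta_i=0$. Let $\chi$ be a smooth even probability density supported in $[-\tau^2,\tau^2]$. For $|\theta|\le\pi$ put
$$q(\theta)=\theta-2\pi\int_0^\theta\chi .$$
This defines a smooth function on the circle, with $|q|\le\pi$. Fix $c$ with $c<V/\pi<(1+\eta)c$, and define
$$X=c\Big(\pi\chi(\theta)\frac{r^2-1}{r}\,e_r+r\,q(\theta)\,e_\theta\Big).$$
Then $\operatorname{div}X=c(2\pi\chi+q')=c$. Moreover $X\cdot\mathbf n\ge0$, and $X\cdot\mathbf n=0$ off the gate. For fixed $\tau$ we have $|X|\le c\pi+O(a)$, which is less than $V$ when $a$ is small. With $w=-X\cdot\mathbf n$, Lemma 1 gives $\Lambda\ge c$.

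*The lower bound.* The robot's angular speed is at most $V/(1-a)$. To reach the $i$th gate, its angle at time $i\tau$ must be within $\tau^2+V\tau/(1-a)$ of $\theta_i$. Its path up to time $i\tau$ is independent of $\theta_i$. So, given the past, it reaches this gate with probability at most
$$p=\frac1\pi\Big(\tau^2+\frac{V\tau}{1-\tau}\Big).$$
It misses the first $j$ gates with probability at least $(1-p)^j$. As $\tau\to0$ we have $-\tau^{-1}\ln(1-p)\to V/\pi<(1+\eta)c$. Choosing $\tau$ small, and then $a$ small, finishes the proof. ∎

The speed demanded by a positive margin cannot be lowered in general either, even when all walls advance very slowly.

**Theorem 4.** *Let $0<v<V_0<V$. There is a planar motion without events, with connected free space, a fixed destination and one rigid obstacle, such that:*

1. *no wall advances faster than $v$;*
2. *the margin for speed limit $V$ is a positive constant, so (7) with $\lambda=\Lambda/2$ arrives from almost every start;*
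3. *from a nonempty open set of starts, no collision-free path of speed at most $V_0$ arrives.*

*Proof.* Choose $\omega\in(V_0,V)$. Put $r_0=v/\omega$ and $r_1=V_0/\omega$, and choose $r_2\in(r_1,1)$. The workspace is the annulus $r_0/4<r<1$, and the gate is its inner circle.

Take a smooth $P(r)$ with $P'<0$ for $r<r_0$ and $P'>0$ for $r>r_0$, such that $P(r_0)=0$ and $P(r_0/2)=P(r_2)=1$. Choose $0<\epsilon\le r_0$ with $2\pi\epsilon<r_2-r_1$. The obstacle is
$$\{G\le1\},\qquad G=\xi^2+P(r),\qquad \xi=\theta+r/\epsilon-\omega t,$$
where $\xi$ is reduced modulo $2\pi$ to $(-\pi,\pi]$. This is a spiral rotating with angular velocity $\omega$. In the coordinates $(r,\xi)$ it is a smooth topological disk, so the free space is connected.

*Property 1.* The advancing speed is $2\omega\xi/|\nabla G|$, so only $\xi>0$ matters. For $r\le r_0$, the bound $|\nabla G|\ge2\xi/r$ gives speed at most $\omega r_0=v$. For $r\ge r_0$, the bound $|\nabla G|\ge2\xi/\epsilon+P'\ge2\xi/\epsilon$ gives speed at most $\omega\epsilon\le v$.

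*Property 2.* Let $w$ be the true advancing speed on the wall and $-(V-\omega)$ on the gate. The rotation field $Y=\omega r\,e_\theta$ satisfies Lemma 4 with speed bound $\omega$. The margin is constant because all the scenes are congruent.

*Property 3.* A path from $\{r>r_2\}$ to the gate contains a piece that runs from radius $r_2$ to radius $r_1$ within $r_1\le r\le r_2$. In this zone the curve $\xi=0$ lies in the obstacle. A continuous lift of $\xi$ along the piece therefore changes by less than $2\pi$ in absolute value. But $\dot\theta\le V_0/r_1=\omega$ there, so the lift decreases by at least $(r_2-r_1)/\epsilon>2\pi$. This is a contradiction. ∎

### D. Dynamic Controller Design

For the dynamic robot we also use $\partial_tu$, which is determined by the present scene and its present rate of change.

**Proposition 1.** *Consider a motion without events that satisfies Assumption 1 and has margin above a constant $\lambda$. Suppose $w_t$ exceeds the advancing speed of the wall by at least $\gamma>0$. Apply*
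$$F=m\big(\partial_tu+D_xu\,\dot x-c(\dot x-u)\big),\qquad c>0 .$$
*Fix a vector $y$ with $|y|\le\gamma$, and take initial velocities $\dot x(0)=u(x(0),0)+y$. Then the speed stays below $V+\gamma$, no wall is touched, and the positions from which the robot is still travelling at time $t$ have volume at most $|\Omega_t|e^{-\lambda t}$.*

*Proof.* The closed loop gives $\dot x=u(x,t)+e^{-ct}y$. This field has the same divergence as $u$. On the wall its inward normal component is at least $w_t-\gamma$, which is at least the advancing speed. Apart from regularity, the proof of Theorem 2 used only these two facts. ∎

## VI. Case Studies

The following three studies are analytic.

**Switching doors.** Take finitely many stationary scenes with connected free space. In each, let $w=0$ on the wall, and let $w\le0$ be not identically zero on the gate. By (6) every margin is positive. Theorem 2 therefore holds with a single $\lambda>0$ under every switching signal satisfying Assumption 1, however fast.

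For example, let two parallel flat doors face each other across a convex room and open alternately, for a time $\tau$ each. A robot that follows the current shortest path at full speed shuttles forever if it starts between the doors, farther than $V\tau$ from both. The free space never changes here, so (7) is collision free and arrives from almost every start.

**Crowds of rigid obstacles.** The next result is similar in spirit to the theorem of [17] that a slow swimmer can cross suitable incompressible flows. Here the path is produced by feedback, without knowledge of the future.

**Corollary 2.** *Let $\mathcal W$ be a fixed connected free space whose gate is a component of its boundary, and let $0<v<V$. Let finitely many rigid obstacles, with smooth boundaries and connected complements, move smoothly in $\mathcal W$. Suppose each obstacle lies in a ball that moves rigidly with it, and that no point of this ball is faster than $v$. Suppose the concentric closed balls of twice the radius remain disjoint and inside $\mathcal W$. Let $w$ be the true advancing speed on the wall and $-(V-v)$ on the gate. Then*
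$$\Lambda(S_t)\ge(V-v)\,h(\mathcal W)/C ,$$
*where $C$ depends only on the shapes of the obstacle–ball pairs, and not on their number, sizes or trajectories. Under Assumption 1, the law (7) with $\lambda=\Lambda/2$ is thus collision free and arrives from almost every start.*

*Proof.* We construct the field of Lemma 4. Inside each ball let $Y$ be its rigid velocity field. Outside the doubled balls let $Y=0$. In the shell around a ball of center $p$ and radius $r$, write $x=p+rs\,e$ with $|e|=1$ and $1<s<2$, and set
$$Y=a(s)(\dot p\cdot e)e+b(s)\big(\dot p-(\dot p\cdot e)e\big),\qquad a=\frac2s-1,\qquad b=\frac{2(n-2)}{s(n-1)}-1 .$$
Then
$$r\operatorname{div}Y=\Big(a'+\frac{n-1}{s}(a-b)\Big)(\dot p\cdot e)=0 .$$
Since $|a|,|b|\le1$, we have $|Y|\le v$. Since $a(1)=1$, $a(2)=0$, and rotation about $p$ is tangent to the spheres, the normal component of $Y$ is continuous across both spheres. The free space is connected, and Lemma 4 gives $\Lambda(S_t)\ge(V-v)h(\Omega_t)$.

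Let $D$ be a doubled ball with its obstacle removed. This is a connected smooth domain. Given a test function $f$, subtract its mean over $D$, extend by reflection and cutoff, restore the mean, and take the positive part. By the Poincaré inequality, this gives an extension $\tilde f$ to the doubled ball with $\int|\nabla\tilde f|\le C\int_D|\nabla f|$. The constant $C\ge1$ is invariant under similarities. Extend $f$ across every obstacle in this way and apply (6) in $\mathcal W$. This gives $h(\Omega_t)\ge h(\mathcal W)/C$, with $C$ the largest of the constants. ∎

**Harmonic potentials.** Identify the plane with $\mathbb C$ and place the destination at $0$. For $M$ point obstacles and $k>M$, the potential and kinematic law of [2] are
$$\phi_k=\ln|z|^2-\frac1k\sum_{i=1}^M\ln|z-P_i|^2,\qquad \dot z=-K\sqrt{2\sigma(\phi_k)}\,\frac{\nabla\phi_k}{|\nabla\phi_k|},\tag{8}$$
where $\sigma(s)=e^s/(1+e^s)$ and $K>0$. It is shown in [2] that $\phi_k$ can have degenerate saddles. When the obstacles move, these give rise to traps.

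**Proposition 2.** *Let $M=2$ and $k>2$. There are two point obstacles, rotating uniformly about the destination, for which an open set of starts never arrives under (8). The obstacles are slower than the limiting speed of the trapped robot. The field $-\nabla\phi_k$ can be trapped on an open set by arbitrarily slow rotation.*

*Proof.* We have $\nabla\phi_k=2\bar g$, where $g=1/z-k^{-1}\sum_i1/(z-P_i)$. Set $P_i=1-1/y_i$, where
$$y_1+y_2=k(1-\mathrm i\epsilon),\qquad y_1^2+y_2^2=k .$$
At $\epsilon=0$ the $y_i$ are nonreal conjugates, and $|P_i|^2=(k-2)/k$. So for small $\epsilon>0$ the obstacles are distinct and satisfy $0<|P_i|<1$. Moreover $g(1)=\mathrm i\epsilon$ and $g'(1)=0$, so the Hessian of $\phi_k$ vanishes at $1$.

Rotate the obstacles with angular velocity $\omega$. In the rotating frame, a feedback $-a\nabla\phi_k$ becomes
$$\dot\zeta=-a\nabla\phi_k-\mathrm i\omega\zeta .$$
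With $\omega=2\epsilon a(1)$, the point $\zeta=1$ is an equilibrium.

For (8), the vanishing Hessian gives $\nabla a=c\nabla\phi_k$ at $1$, with $c>0$. The Jacobian at the equilibrium has trace $-4c\epsilon^2$ and determinant $\omega^2$, so the equilibrium is asymptotically stable. The limiting orbit has speed $\omega$, while the obstacles have speeds $\omega|P_i|<\omega$.

For $a=1$ we have $\omega=2\epsilon$. Let $G$ be a local primitive of $g$. The functions $\omega|\zeta|^2/4$ and $\operatorname{Im}G$ both have time derivative $-\omega\operatorname{Re}(g\zeta)$. Their difference is conserved, and near $1$ it equals a constant plus $\omega|\zeta-1|^2/4+O(|\zeta-1|^3)$. Hence the equilibrium is Lyapunov stable. ∎

The second case shows that zero divergence, which rules out interior traps in a static scene, does not do so in a moving one.

## VII. Conclusions

This paper assigns a margin and a capillary navigation function to every smooth bounded scene. For motions independent of the robot, the time integral of the margin controls arrival, and collisions can occur only when an event covers the robot. The resulting feedback needs neither prediction nor memory. In the worst case, no non-anticipating controller has a better exponent, and no planner can manage with a lower speed.

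The method has three main limitations. The function is obtained from a convex variational problem rather than in closed form. A passage inside the free space can close completely only at an event, at the risk bounded in Theorem 2. The margin condition is not necessary for each individual motion: an airlock can be crossed although its margin is never positive. Further work includes conditions that combine several successive scenes, numerical schemes that preserve the divergence inequality, and dynamic robots with a prescribed force limit.
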